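# MUSIC at the Cost of an FFT: Spatially Smoothed Pseudo-Spectra in Nearly Linear Time for Any Number of Targets

Claude

*Autonomous unpublished manuscript*

**Abstract**—Subspace methods resolve targets that the FFT cannot, but their fast versions slow down as the number of targets $K$ grows. We show that spatial smoothing removes this dependence. Suppose that $N$ snapshots are given on a uniform grid of $M$ points in any fixed dimension, and that the smoothed covariance has a constant relative eigenvalue gap at a given noise threshold. We introduce tapers that give up an arbitrarily small fixed fraction of the aperture and make the noise projector local in the DFT beamspace. A deterministic algorithm then computes the whole tapered MUSIC null spectrum to error $\eta$ in $MN\,\mathrm{polylog}(M\kappa/\eta)$ operations, where $\kappa$ is the dynamic range. Nothing further is assumed about the number, spacing or correlation of the targets. For a linear array with ordinary untapered smoothing over $J$ shifts, we prove that $O((M/J)\log(M\kappa)\log M)$ random combinations of the snapshots approximate the regularized covariance within a constant factor, however large $K$ is. This number is optimal up to the factor $\log M$. When $J$ is proportional to $M$, it yields a randomized nearly linear-time algorithm with fixed relative accuracy. Without smoothing, high precision at this cost would count triangles in nearly quadratic time.

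**Index Terms**—Massive MIMO radar, fast MUSIC, spatial smoothing, beamspace, multilevel Hankel matrices, randomized sketching.

## I. INTRODUCTION

An imaging radar must locate many reflectors of very different strengths within one frame. The FFT does this in nearly linear time, but only to the Rayleigh limit. MUSIC [2] resolves finer detail at the price of an eigendecomposition. For joint range–angle estimation, the order of the matrix is proportional to the total number $M$ of range–antenna samples, and the cost is cubic in $M$.

Li, Wang, Zhang, Cao and Zhao [1] asked whether this resolution is compatible with real-time computation. Given the covariance, their Nyström algorithm costs $O(Mp^2)$ with $p\ge K$ columns, and their power method costs $O(M^2K)$ per iteration. Lanczos methods [3], [4] also construct a basis of the signal subspace. Such a basis has order $MK$ entries, so none of these methods can approach the FFT in a crowded scene. When $K$ is proportional to $M$, they are cubic again.

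Other work reduces the cost of the peak search [5] or shortens the subarray [6]. Closest to ours are beamspace MUSIC [7] and SCAN-MUSIC [8], which run MUSIC on small spectral sectors. SCAN-MUSIC costs $O(K^2\log K)$ in one dimension for suitably spread targets. To our knowledge, no sector method has been proved to reproduce the global noise projector for general scenes. Superfast structured solvers [9], combined with principal component projection [10], [11], reach nearly linear time in one dimension with few snapshots. Their cost is superlinear in the displacement rank, which has order $N$ for $N$ snapshots on a line and order $NM^{1-1/d}$ on a $d$-dimensional cube.

We compute the spectrum without forming the signal subspace. We work with spatial smoothing [12], the usual way to handle coherent returns and single-frame range–angle data. Two obstacles arise.

- A tapered covariance is nearly banded in beamspace, but its noise projector need not inherit a useful bandwidth. General decay bounds [13] give a width polynomial in the ratio of the largest eigenvalue to the gap. One strong reflector makes them useless.
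- A sketch with fewer than $K$ columns cannot span the signal subspace. Shifts of its columns can, but they are strongly dependent and must preserve weak directions next to very strong ones.

Our contributions are as follows. Statements about MUSIC assume a relative eigenvalue gap at a given threshold.

- We prove that, with suitable tapers, each column of the noise projector is determined to high precision by polylogarithmically many neighboring beams. This holds in every fixed dimension and for arbitrary data (Theorem 1).
- We deduce a deterministic algorithm for the tapered null spectrum whose cost is the input size times a polylogarithm (Theorem 2). The tapered estimator retains the standard resolution guarantee of untapered smoothed MUSIC on a slightly smaller aperture (Theorem 3).
- For untapered smoothing on a line, we determine the necessary sketch size up to one logarithm (Theorem 4). For smoothing over a fixed fraction of the array, this gives a nearly linear-time algorithm with fixed relative accuracy (Theorem 5).
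- We show that high-precision MUSIC without smoothing is at least as hard as counting triangles (Theorem 6).

Sections II and III fix the notation and the model. Section IV gives the algorithms, Section V their guarantees, and Section VI their limits. The proofs are in the Appendix.

## II. NOTATION

The dimension $d$ is fixed. The letter $C$ and the constants in $O(\cdot)$ depend only on $d$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_k$ for the $k$-th largest singular value. We count exact arithmetic operations and, as usual, charge $O(n^3)$ for a Hermitian eigendecomposition of order $n$.

**TABLE I. Main symbols.**

| Symbol | Meaning |
|---|---|
| $M=M_1\cdots M_d$ | samples per snapshot |
| $N$, $K$ | numbers of snapshots and targets |
| $L_i$, $J_i$ | subarray length and number of shifts on axis $i$ |
| $\lambda$, $\gamma$, $\kappa$ | threshold, relative gap, dynamic range |
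| $\delta$, $\eta$ | guard fraction, additive accuracy |

The grid is $\mathcal G=\prod_i\{0,\dots,M_i-1\}$, which we also regard as a product of cyclic groups. The *beams* are the orthonormal vectors
$$f_k(l)=M^{-1/2}\exp\Big(2\pi\mathrm i\sum_i k_il_i/M_i\Big),\qquad k\in\mathcal G .$$
The distance $|k-k'|$ is the largest cyclic distance between corresponding coordinates.

## III. SYSTEM MODEL

### A. Data

The input is an arbitrary matrix $Y=[y_1,\dots,y_N]\in\mathbb C^{\mathcal G\times N}$. For angle estimation, $d=1$. For joint range–angle estimation from a de-chirped FMCW signal, $d=2$ and each chirp is a snapshot. Doppler and elevation add further axes.

Only Theorem 3 uses the target model
$$Y=X+E,\qquad X_{l,n}=\sum_{k=1}^K\alpha_{k,n}e^{\mathrm i\theta_k\cdot l}. \tag{1}$$

### B. Smoothed MUSIC

Choose positive integers with $L_i+J_i=M_i+1$. Put $\mathcal L=\prod_i\{0,\dots,L_i-1\}$ and $\mathcal J=\prod_i\{0,\dots,J_i-1\}$. Define
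$$H(y)=[\,y(l+j)\,]_{l\in\mathcal L,\,j\in\mathcal J},\qquad \mathcal H(Y)=[H(y_1),\dots,H(y_N)].$$
For diagonal tapers $U=\mathrm{diag}(u)$ on $\mathcal L$ and $W=\mathrm{diag}(w)$ on $\mathcal J$, the smoothed covariance is
$$S=\sum_{n=1}^N U H(y_n)W^2H(y_n)^HU. \tag{2}$$
Ordinary smoothing has $u=w=1$. If also $d=1$ and $J_1=1$, then $S=YY^H$.

Given a threshold $\lambda>0$, let $P$ be the spectral projector of $S$ for $[0,\lambda]$. With $a(\theta)=(e^{\mathrm i\theta\cdot l})_{l\in\mathcal L}$, put
$$r(\theta)=\frac{\|PUa(\theta)\|}{\|u\|}.$$
The null spectrum is $r^2$, and the pseudo-spectrum is $1/r^2$. The value of $K$ is not an input.

**Gap condition.** For given $\gamma\in(0,\frac12]$ and $\kappa\ge2$,
$$S\text{ has no eigenvalue in }\big((1-\gamma)\lambda,(1+\gamma)\lambda\big),\qquad \|Y\|_F^2\le\kappa\lambda. \tag{3}$$

## IV. FAST ALGORITHMS

### A. The Tapers

Fix $\delta\in(0,\frac14)$ and $\eta\in(0,1)$. With a sufficiently large constant $C$, set
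$$\Lambda=C\log\frac{M\kappa}{\gamma\eta},\qquad b=\lceil4/\delta\rceil,\qquad q=\lceil\log(10d\Lambda/\delta)\rceil,\qquad m=q(b-1).$$
Let $\Phi(x)$ be the multiple of $(\sin\pi bx/\sin\pi x)^{2q}$ with integral one on $\mathbb R/\mathbb Z$. Let $I_i=[\delta/2,\,(L_i-1)/M_i-\delta/2]$, which may be empty. For $l\in\mathcal G$ define
$$\psi_i(x)=2\Lambda\int_{(\mathbb R/\mathbb Z)\setminus I_i}\Phi(x-x')\,dx',\qquad u(l)=\exp\Big(-\sum_i\psi_i(l_i/M_i)\Big). \tag{4}$$
Define $w$ in the same way from the $J_i$. The matrices $U$ and $W$ use the restrictions to $\mathcal L$ and $\mathcal J$.

The taper $u$ lies between $e^{-\delta}$ and $1$ on the inner box
$$\mathcal L_{\rm in}=\{l:\ \delta M_i\le l_i\le L_i-1-\delta M_i\text{ for all }i\}.$$
The same holds for $w$ on the analogous box $\mathcal J_{\rm in}$. The sector radius is
$$R=\Big\lceil\frac{500\,m\Lambda^2}{\gamma}\Big\rceil=O\Big(\frac{\Lambda^2\log(\Lambda/\delta)}{\gamma\delta}\Big). \tag{5}$$

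### B. The Beamspace Method

In this method, $S$ and $Ua(\theta)$ are extended by zeros to $\mathcal G$. This does not change $r$. Let $\mathcal C_n=[y_n(l-j)]_{l,j\in\mathcal G}$, a circulant. On all of $\mathcal G$, put $D=\mathrm{diag}(u(l))$ and $D'=\mathrm{diag}(w(-j))$.

> **Algorithm 1. Fast MUSIC in beamspace.**
> 1. Obtain $\tilde D,\tilde D'$ by discarding the DFT coefficients of the diagonals of $D,D'$ at distance greater than $R$ from zero.
> 2. Form $\tilde S=\sum_n\tilde D\,\mathcal C_n\tilde D'^{\,2}\mathcal C_n^H\tilde D$ in the beam basis, where it is banded.
> 3. Partition the beams into boxes with sides between $\min(R,M_i)$ and $2R$. Enlarge each box cyclically by $R$ on every side.
> 4. Diagonalize the principal submatrix of $\tilde S$ on each enlarged box, and form its spectral projector for $(-\infty,\lambda]$. Keep the columns indexed by the original box. Together these columns form $\tilde P$.
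> 5. Return the coefficients of $h(\theta)=\mathrm{Re}\,[a(\theta)^HU\tilde PUa(\theta)]/\|u\|^2$.

One more FFT evaluates $h$ on a uniform search grid.

### C. The Shifted-Sketch Method

Here $d=1$ and $u=w=1$, and we write $L,J$ for $L_1,J_1$. Let $S_Z$ denote (2) formed from the columns of a matrix $Z$. A *Gaussian* matrix has independent $\mathcal{CN}(0,1)$ entries.

> **Algorithm 2. Fast MUSIC from a shifted sketch.**
> 1. Draw an $N\times p$ Gaussian matrix $G$ and put $Z=YG/\sqrt p$.
> 2. Invert $S_Z+\lambda I$ with a superfast Toeplitz-like solver.
> 3. Use this inverse to precondition solves with $S+\lambda I$.
> 4. Draw an $L\times p'$ Gaussian matrix $G'$. Compute $\tilde PG'$, where $\tilde P$ is a polynomial approximation to $P=\frac12\big[I+\mathrm{sign}\big(2\lambda(S+\lambda I)^{-1}-I\big)\big]$.
> 5. Return $\tilde r(\theta)=\|(\tilde PG')^Ha(\theta)\|/\sqrt{p'L}$.

Step 4 is principal component projection [10], [11], and Step 5 follows the norm estimation of [14]. The new ingredient is the preconditioner.

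**TABLE II. Costs up to polylogarithmic factors, for fixed $\gamma$, $\delta$ and relative accuracy, with $L_i,J_i$ proportional to $M_i$.**

| Method | Setting | Cost |
|---|---|---|
| Eigendecomposition | $S$ given | $M^3$ |
| Nyström [1] | $S$ given, bounded coherence | $MK^2$ |
| Krylov method with FFT products | any $d$ | $MNK+MK^2$ |
| Algorithm 1 | any $d$, tapers (4) | $MN$ |
| Algorithm 2 | $d=1$, no tapers | $MN$ |

## V. PERFORMANCE BOUNDS

### A. Overview

Theorems 1–3 concern Algorithm 1. Their main idea is that the similarity transformation which measures decay in beamspace [15] changes the tapered Hankel matrix only by *multiplication* with matrices near the identity. Multiplicative perturbations are governed by relative gaps [16], so the dynamic range enters only through a logarithm.

Theorems 4 and 5 concern Algorithm 2. They rest on the reproducing kernel thesis for Hankel operators [17].

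### B. Locality and Cost

For a set $\mathcal B$ of beams, compress $S$ to their span. Let $P_{\mathcal B}$ be the spectral projector of this compression for $(-\infty,\lambda]$, extended by zero. This is the noise projector of beamspace MUSIC on $\mathcal B$.

**Theorem 1.** *Use the tapers (4) and assume (3). If $\mathcal B$ contains every beam within distance $R$ of $k$, then*
$$\|(P_{\mathcal B}-P)f_k\|\le\eta/\sqrt M .$$

The targets may form a dense chain that crosses the boundary of $\mathcal B$, and the compressed matrix need not have a gap.

**Theorem 2.** *Use the tapers (4) and assume (3). Algorithm 1 takes $O\big(MR^d(N+R^d)\big)$ operations, and*
$$|h(\theta)-r(\theta)^2|\le\eta\qquad\text{for all }\theta\in\mathbb R^d .$$

For fixed $\gamma$ and $\delta$, the cost is $MN\,\mathrm{polylog}(M\kappa/\eta)$. The bound is two-sided: $h$ is within a factor $1\pm\varepsilon$ of $r^2$ wherever the pseudo-spectrum is at most $\varepsilon/\eta$. Since $\eta$ enters logarithmically, peaks of any polynomial height are reproduced. By Bernstein's inequality, the partial derivatives of order $s$ agree to within $M^s\eta$.

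### C. Resolution of the Tapered Estimator

Let $\mathcal H_{\rm in}$ be the submatrix of $\mathcal H$ with rows in $\mathcal L_{\rm in}$ and shifts in $\mathcal J_{\rm in}$. Let $r_{\rm in}(\theta)$ be the distance from the normalized steering vector on $\mathcal L_{\rm in}$ to the range of $\mathcal H_{\rm in}(X)$. This is the noiseless function $r$ of ordinary smoothed MUSIC after about a fraction $4\delta$ of each axis is removed.

**Theorem 3.** *Assume (1) and use the tapers (4). Suppose that*
$$s:=e^{-2\delta}\sigma_K(\mathcal H_{\rm in}(X))>0,\qquad \chi:=\|\mathcal H(E)\|/s\le\tfrac14 .$$
*Every positive $\lambda\in[\,2\|\mathcal H(E)\|^2,\ 3s^2/8\,]$ gives the gap in (3) with $\gamma=\frac12$, and exactly $K$ eigenvalues exceed $\lambda$. For every target $\theta_k$ and every $\theta$,*
$$r(\theta_k)\le\tfrac43\chi,\qquad r(\theta)\ge e^{-\delta}\sqrt{|\mathcal L_{\rm in}|/|\mathcal L|}\;r_{\rm in}(\theta)-\tfrac43\chi .$$
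*If $d=1$ and $J\ge4\delta M+4$, then $\chi\le\sqrt2e^{2\delta}\|E\|/\sigma_K(X_c)$, where $X_c$ consists of rows $J-1,\dots,M-J$ of $X$.*

These inequalities have the form of the standard stability bound for MUSIC [18]. Lower bounds on Vandermonde singular values for clustered targets therefore apply to the tapered estimator. The last statement compares it with unsmoothed MUSIC on the central part of the array.

### D. Bounds for the Shifted Sketch

**Theorem 4.** *Let $d=1$, $M\ge2$ and $u=w=1$.*

*(a) Let $\|Y\|_F^2\le\kappa\lambda$ with $\kappa\ge2$, and let $\varepsilon,\varrho\in(0,1)$. If*
$$p\ge C\varepsilon^{-2}\,\frac MJ\,\log(M\kappa)\log\frac{2M}{\varrho},$$
*then, with probability at least $1-\varrho$, the sketch $Z=YG/\sqrt p$ satisfies*
$$(1-\varepsilon)(S+\lambda I)\preceq S_Z+\lambda I\preceq(1+\varepsilon)(S+\lambda I).$$

*(b) For each integer $1\le g\le J$ there is a $Y$ with $\|Y\|_F^2\le M8^g$ such that every $M\times p$ matrix $Z$ with $\frac12(S+I)\preceq S_Z+I\preceq2(S+I)$ has $p\ge\frac g2\lfloor L/(2J)\rfloor$.*

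No gap is needed here. For $J\le M/3$ and $\log M\le g\le J$, part (b) gives $p=\Omega((M/J)\log(M\kappa))$ with $\kappa=M8^g$, even when $Z$ is chosen from the data.

**Theorem 5.** *Let $d=1$ and $u=w=1$, assume (3), and let $\varepsilon,\eta,\varrho\in(0,1)$. With the parameters of Appendix F, Algorithm 2 satisfies*
$$|\tilde r(\theta)-r(\theta)|\le\varepsilon\,r(\theta)+\eta\qquad\text{for all }\theta$$
*with probability at least $1-\varrho$. Its cost is*
$$M\Big(N+\frac MJ\Big)\Big(\frac MJ+\frac1{\gamma\varepsilon^2}\Big)\,\mathrm{polylog}\frac{M\kappa}{\gamma\eta\varrho}.$$

## VI. LIMITS OF THE APPROACH

**Theorem 6.** *Suppose an algorithm takes $\mathcal T(M)$ operations to compute $r^2$ within $M^{-17}$ at the $M$ DFT angles, for all inputs satisfying (3) with $d=J=1$, $u=w=1$, $N=M/2$, $\gamma=\frac12$ and $\kappa=2M$. Then the triangles of an $n$-vertex graph can be counted in $2\mathcal T(2n)+O(n^2\log n)$ operations.*

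An unsmoothed analogue of Theorem 2 would thus count triangles in nearly quadratic time. To our knowledge, no such algorithm is known.

Our results are asymptotic. The powers of the logarithm in (5) are large, we report no simulations, and we claim no speedup at present array sizes. Algorithm 2 controls the spectrum in relative error, which does not by itself give the angle variance of exact MUSIC. Untapered smoothing for $d\ge2$ remains open.

## VII. CONCLUSION

Given a relative gap at the noise threshold, tapered smoothed MUSIC can be computed to high precision within a polylogarithmic factor of the time needed to read the data. This holds in every fixed dimension and for any number of targets. The price of this speed is a small fraction of the aperture. On a line, ordinary smoothing over a fixed fraction of the array admits the same cost at fixed relative accuracy.

## APPENDIX

### A. Analysis of the Tapers

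**Lemma 1.** *Each $\psi_i$ is a trigonometric polynomial of degree at most $m$ with values in $[0,2\Lambda]$. Moreover, $u\le e^{-\Lambda}$ on $\mathcal G\setminus\mathcal L$ and $u\ge e^{-\delta}$ on $\mathcal L_{\rm in}$. The analogous statements hold for $w$.*

*Proof.* The first claim follows from (4). The ratio $|\sin\pi bx/\sin\pi x|$ is at least $2b/\pi$ for $|x|\le1/(2b)$, and at most $1/(2|x|)$ for $|x|\le\frac12$. The mass of $\Phi$ at distance at least $\delta/2$ from zero is therefore at most
$$\frac{\delta^{1-2q}}{b^{-1}(2b/\pi)^{2q}}\le5(\pi/8)^{2q}\le\frac{\delta}{2d\Lambda}.$$
If $l_i\ge L_i$, then $l_i/M_i$ is at distance at least $\delta/2$ from $I_i$, so $\psi_i\ge\Lambda$ there. If $l\in\mathcal L_{\rm in}$, each $l_i/M_i$ is at distance at least $\delta/2$ from the complement of $I_i$, so $\psi_i\le\delta/d$ there. ∎

Fix an axis $i$ and a phase $\phi$. Let $(Tv)(l)=v(l+e_i)$ be the cyclic shift, and put
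$$\Theta=\tfrac12(e^{-\mathrm i\phi}T+e^{\mathrm i\phi}T^{-1}),\qquad \beta=2\pi m\Lambda/M_i .$$
Then $\Theta$ is Hermitian and $\Theta f_k=\cos(2\pi k_i/M_i-\phi)f_k$.

**Lemma 2.** *Suppose $\beta\le\frac14$ and $|t|\le\Lambda/\beta$. The matrix $V(t)=e^{t\Theta}De^{-t\Theta}D^{-1}$ satisfies*
$$e^{t\Theta}De^{-t\Theta}=V(t)D=DV(-t)^H,\qquad \|V(t)^{-1}-I\|\le e^{4\beta|t|}-1 .$$
*The same holds for $D'$.*

*Proof.* The first identity is the definition. The second is the adjoint of the first at $-t$.

Let $\Xi_\pm$ be diagonal with entries $\psi_i((l_i\pm1)/M_i)-\psi_i(l_i/M_i)$. Bernstein's inequality for $\psi_i-\Lambda$ gives $\|\Xi_\pm\|\le\beta$.

In the beam basis, $\Xi_\pm$ connects only beams whose $i$-th coordinates are within $m$ of each other. Their $\Theta$-eigenvalues differ by at most $2\pi m/M_i=\beta/\Lambda$. Hence the entire function $z\mapsto e^{z\Theta}\Xi_\pm e^{-z\Theta}$ is bounded by a multiple of $e^{\beta|\mathrm{Re}\,z|/\Lambda}$. On the imaginary axis its norm is at most $\beta$. The Phragmén–Lindelöf principle gives
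$$\|e^{t\Theta}\Xi_\pm e^{-t\Theta}\|\le\beta e^{\beta|t|/\Lambda}\le e\beta .$$

Since $DT^{\pm1}D^{-1}=e^{\Xi_\pm}T^{\pm1}$, we have
$$A:=D\Theta D^{-1}-\Theta=\tfrac12\big[e^{-\mathrm i\phi}(e^{\Xi_+}-I)T+e^{\mathrm i\phi}(e^{\Xi_-}-I)T^{-1}\big].$$
The shift $T$ commutes with $\Theta$, so $\|e^{t\Theta}Ae^{-t\Theta}\|\le e^{e\beta}-1\le4\beta$. Finally, $V(t)^{-1}=e^{t(\Theta+A)}e^{-t\Theta}$ has derivative $V(t)^{-1}e^{t\Theta}Ae^{-t\Theta}$. Grönwall's inequality gives the norm bound. ∎

### B. Proof of Theorem 1

Define the cyclic covariance
$$H^\circ=[D\mathcal C_1D',\dots,D\mathcal C_ND'],\qquad S^\circ=H^\circ H^{\circ H}.$$
We have $\sum_n\|\mathcal C_n\|^2\le M\|Y\|_F^2\le M\kappa\lambda$, so $\|S^\circ\|\le M\kappa\lambda$.

Setting $u$ and $w$ to zero outside $\mathcal L$ and $\mathcal J$ turns $S^\circ$ into $S$. By Lemma 1, this changes each of the four diagonal factors by at most $e^{-\Lambda}$. Thus
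$$\|S-S^\circ\|\le4M\kappa e^{-\Lambda}\lambda\le\gamma\lambda/4. \tag{6}$$
In particular, $S^\circ$ has no eigenvalue at distance less than $3\gamma\lambda/4$ from $\lambda$. Let $P^\circ$ be its spectral projector for $[0,\lambda]$.

**Lemma 3.** *If $|z|=(1\pm\gamma/2)\lambda$, then $\|(S^\circ-z)^{-1}\|\le4/(\gamma\lambda)$ and*
$$|f_{k'}^H(S^\circ-z)^{-1}f_k|\le\frac{60}{\gamma\lambda}\exp\Big(-\frac{\gamma|k-k'|}{500\,m\Lambda}\Big).$$

*Proof.* The norm bound follows from the gap. Choose an axis $i$ on which $|k-k'|$ is attained. If $\beta>\frac14$, then $|k-k'|\le M_i/2<4\pi m\Lambda$, and the norm bound implies the entry bound. So assume $\beta\le\frac14$.

Let $\zeta^2=z$ and
$$\mathbf H=\begin{bmatrix}0&H^\circ\\H^{\circ H}&0\end{bmatrix}.$$
The upper left block of $(\mathbf H-\zeta)^{-1}$ is $\zeta(S^\circ-z)^{-1}$. Every singular value $\sigma$ of $H^\circ$ satisfies $|\sigma^2-|z||\ge\gamma\lambda/4$. Treating $\sigma\le2|\zeta|$ and $\sigma>2|\zeta|$ separately gives
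$$\mathrm{dist}(\zeta,\mathrm{spec}\,\mathbf H)\ge\gamma|\zeta|/15 .$$

Write $\mathbf H=\mathbf D\mathbf H_0\mathbf D$, where $\mathbf D=\mathrm{diag}(D,D',\dots,D')$ and all blocks of $\mathbf H_0$ are circulant. Put $t=\gamma/(300\beta)$ and $\Omega=\mathrm{diag}(e^{t\Theta},\dots,e^{t\Theta})$. Then $\Omega$ commutes with $\mathbf H_0$. Lemma 2 gives block diagonal matrices $V_1,V_2$ with
$$\Omega\mathbf H\Omega^{-1}=V_1\mathbf HV_2,\qquad \|V_{1}^{-1}-I\|,\ \|V_{2}^{-1}-I\|\le e^{\gamma/75}-1 .$$
It follows that
$$\Omega(\mathbf H-\zeta)\Omega^{-1}=V_1\big[\mathbf H-\zeta-\zeta(V_1^{-1}V_2^{-1}-I)\big]V_2 .$$
The last term in the bracket has norm at most $(e^{2\gamma/75}-1)|\zeta|\le\gamma|\zeta|/30$. This bound does not involve $\|\mathbf H\|$. A Neumann series gives $\|\Omega(\mathbf H-\zeta)^{-1}\Omega^{-1}\|\le45/(\gamma|\zeta|)$, and hence
$$\|e^{t\Theta}(S^\circ-z)^{-1}e^{-t\Theta}\|\le60/(\gamma\lambda).$$

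Choose $\phi$ so that the $\Theta$-eigenvalue of $f_{k'}$ exceeds that of $f_k$ by
$$|e^{2\pi\mathrm ik_i'/M_i}-e^{2\pi\mathrm ik_i/M_i}|\ge4|k-k'|/M_i .$$
Taking the $(k',k)$ entry proves the lemma, because $4t/M_i\ge\gamma/(500m\Lambda)$. ∎

**Lemma 4.** *Let $S'$ be Hermitian with $\|S'-S^\circ\|\le\xi\lambda$, where $\xi\le1$. Let $\mathcal B$ contain all beams within distance $R$ of $k$, and define $P'_{\mathcal B}$ from $S'$ as in Section V-B. Then*
$$\|(P'_{\mathcal B}-P^\circ)f_k\|\le CM^2\kappa\gamma^{-2}(\xi+e^{-\Lambda}).$$

*Proof.* Let $\Pi$ project onto the span of $\mathcal B$. Let $\varphi$ be a unit eigenvector of the compression of $S'$, with eigenvalue $\mu$. Note that $\mu\ge-\lambda$.

- If $\mu>\lambda$, put $v=P^\circ f_k$ and use the circle $|z|=(1-\gamma/2)\lambda$.
- If $\mu\le\lambda$, put $v=(I-P^\circ)f_k$ and use the circle $|z|=(1+\gamma/2)\lambda$.

In both cases $|z-\mu|\ge\gamma\lambda/2$ on the circle. Define
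$$x=\frac1{2\pi\mathrm i}\oint\frac{(z-S^\circ)^{-1}f_k}{z-\mu}\,dz .$$
Computing residues on each eigenspace of $S^\circ$ gives $(S^\circ-\mu)x=\pm v$. Lemma 3 and (5) give
$$\|x\|\le\frac{10}{\gamma^2\lambda},\qquad\|(I-\Pi)x\|\le\frac{150\sqrt Me^{-\Lambda}}{\gamma^2\lambda}.$$
We have $\varphi^H(S'-\mu)\Pi=0$, $\varphi^H(I-\Pi)=0$ and $\|S'\|\le2M\kappa\lambda$. Therefore
$$|\varphi^Hv|\le\|S^\circ-S'\|\,\|x\|+\|S'\|\,\|(I-\Pi)x\|\le CM^{3/2}\kappa\gamma^{-2}(\xi+e^{-\Lambda}).$$

Now use the identity
$$(P'_{\mathcal B}-P^\circ)f_k=P'_{\mathcal B}(I-P^\circ)f_k-(\Pi-P'_{\mathcal B})P^\circ f_k-(I-\Pi)P^\circ f_k .$$
The first two terms expand in at most $M$ orthonormal eigenvectors, with the coefficients just bounded. The third has norm at most $75\sqrt Me^{-\Lambda}/\gamma$, by Lemma 3 and the contour formula for $P^\circ$. ∎

*Completion of the proof.* Apply Lemma 4 to $S'=S$, once with the given $\mathcal B$ and once with all beams. By (6) and the choice of $\Lambda$, each error is at most $\eta/(2\sqrt M)$. ∎

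### C. Proof of Theorem 2

*Accuracy.* The exponent in (4) lies in $[-2d\Lambda,0]$. The Taylor polynomial of the exponential of order $\lceil15d\Lambda\rceil$ therefore approximates $u$ within $e^{-\Lambda}$. It is a trigonometric polynomial of degree at most $\lceil15d\Lambda\rceil m\le R$ in each variable.

DFT truncation is the best approximation in $\ell^2$, so $\|\tilde D-D\|\le\sqrt Me^{-\Lambda}$. The same holds for $D'$. Consequently
$$\|\tilde S-S^\circ\|\le15M^{3/2}\kappa e^{-\Lambda}\lambda .$$
Apply Lemma 4 to $\tilde S$ on each enlarged box, and to $S$ on all beams. This gives $\|(\tilde P-P)f_k\|\le\eta/\sqrt M$ for every $k$. Hence $\|\tilde P-P\|\le\eta$, which implies $|h-r^2|\le\eta$.

*Cost.* FFTs give the eigenvalues $c_n(k)$ of all the $\mathcal C_n$ in $O(NM\log M)$ operations. In the beam basis, the $(k,k')$ entry of $\sum_n\mathcal C_n\tilde D'^{\,2}\mathcal C_n^H$ is
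$$(f_k^H\tilde D'^{\,2}f_{k'})\sum_nc_n(k)\overline{c_n(k')}.$$
It vanishes for $|k-k'|>2R$, so all entries cost $O(NMR^d)$. The two banded products with $\tilde D$ cost $O(MR^{2d})$.

Each enlarged box has $O(R^d)$ beams, and their sizes sum to $O(M)$. Step 4 therefore costs $O(MR^{2d})$.

The matrix $\tilde P$ has bandwidth at most $3R$ in the beam basis. Thus $\tilde P=\sum_{|s|\le3R}\mathrm{diag}(\sqrt Mf_s)\,\Gamma_s$ with circulants $\Gamma_s=[g_s(l-l')]$. The coefficient of $e^{-\mathrm it\cdot\theta}$ in $a^HU\tilde PUa$ is
$$\sum_sg_s(t)\sum_{l:\ l,\,l-t\in\mathcal L}\sqrt Mf_s(l)\,u(l)\,u(l-t).$$
For each $s$, the function $g_s$ and the inner correlation take $O(M\log M)$ operations. Since $\log M\le R$, the stated total follows. ∎

### D. Proof of Theorem 3

Write $\mathcal H_u(\cdot)=U\mathcal H(\cdot)(I_N\otimes W)$. Passing to a submatrix cannot increase singular values, so Lemma 1 gives $\sigma_K(\mathcal H_u(X))\ge s$. Also $\|\mathcal H_u(E)\|\le\chi s$.

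The range of $\mathcal H_u(X)$ lies in the span of the $K$ vectors $Ua(\theta_k)$, and hence equals it. By Weyl's inequality,
$$\sigma_K(\mathcal H_u(Y))\ge\tfrac34s,\qquad\sigma_{K+1}(\mathcal H_u(Y))\le\chi s .$$
This proves the gap statement.

Let $P_0$ project onto the orthogonal complement of that span. Since $P_0\mathcal H_u(Y)=P_0\mathcal H_u(E)$ and the two projectors have equal rank,
$$\|P-P_0\|=\|P_0(I-P)\|\le\tfrac43\chi .$$
We have $P_0Ua(\theta_k)=0$. Discarding the rows outside $\mathcal L_{\rm in}$ gives
$$\|P_0Ua(\theta)\|\ge e^{-\delta}\sqrt{|\mathcal L_{\rm in}|}\,r_{\rm in}(\theta).$$
Together with $\|u\|^2\le|\mathcal L|$, this proves both inequalities for $r$.

For the last statement, we may assume $\sigma_K(X_c)>0$. There are at least $J/2$ inner shifts. Each contributes to $\mathcal H_{\rm in}(X)$ a block of rows of $X$ that contains $X_c$. All these blocks have the same $K$-dimensional range, so $\sigma_K(\mathcal H_{\rm in}(X))^2\ge\frac J2\sigma_K(X_c)^2$. Finally, $\|\mathcal H(E)\|^2\le J\|E\|^2$. ∎

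### E. Proof of Theorem 4

For a power series $f$, let $\|f\|$ be the $\ell^2$ norm of its coefficients. For $|\omega|<1$, put
$$k_\omega(z)=\frac{\sqrt{1-|\omega|^2}}{1-\bar\omega z},\qquad b_\omega(z)=\frac{z-\omega}{1-\bar\omega z}.$$
We use Bonsall's theorem in the vector-valued form proved by Treil.

**Lemma 5** ([17, Theorem 1.1]). *Let $(h_t)_{t\ge0}$ be a square-summable sequence in a Hilbert space, and define the Hankel map $\Gamma f=(\sum_jf_jh_{t+j})_{t\ge0}$. If $\|\Gamma k_\omega\|^2\le\nu$ for all $|\omega|<1$, then $\|\Gamma f\|^2\le4e\nu\|f\|^2$.*

The next lemma applies it in the manner of the generalized embedding theorem in [17, Section 3.1]. Let $T$ be the cyclic shift on $\mathbb C^M$.

**Lemma 6.** *Let $1\le\tau\le M$ and $\rho=e^{-1/\tau}$. For every polynomial $f$ there are $N\times N$ matrices $Z_t$ with*
$$f(\rho T)Y=\sum_{t\ge0}\rho^tT^tYZ_t,\qquad\sum_t\|Z_t\|_F^2\le20e\,\frac M\tau\|f\|^2 .$$

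*Proof.* The range of $\mathcal W=\sum_t\rho^{2t}T^tYY^HT^{-t}$ is invariant under $T$ and contains the columns of $Y$. On this range put
$$A=\rho\,\mathcal W^{-1/2}T\mathcal W^{1/2},\qquad V=\mathcal W^{-1/2}Y .$$
Then $AA^H+VV^H=I$. The eigenvalues $z_k$ of $A$ are distinct points of the form $\rho e^{2\pi\mathrm ik/M}$. Thus $A^t\to0$ and $\sum_tA^tVV^H(A^H)^t=I$. The matrices $Z_t=V^H(A^H)^tf(A)V$ give the required identity, with
$$\sum_t\|Z_t\|_F^2=\|f(A)V\|_F^2 .$$

Take $h_t=(I-A^HA)^{1/2}A^tV$ in Lemma 5, with the Frobenius norm. A telescoping sum gives $\|\Gamma f\|=\|f(A)V\|_F$. Direct expansion gives
$$k_\omega(A)VV^Hk_\omega(A)^H=I-b_\omega(A)b_\omega(A)^H .$$
The squared Frobenius norm of a matrix is at least the sum of the squared moduli of its eigenvalues. Hence
$$\|\Gamma k_\omega\|^2\le\sum_k\big(1-|b_\omega(z_k)|^2\big)\le(1-\rho^2)\sum_{k=0}^{M-1}\frac{1-|\rho\omega|^2}{|1-\bar\omega\rho e^{2\pi\mathrm ik/M}|^2}.$$
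Expanding the Poisson kernel in its Fourier series bounds the last sum by $M(1+\rho^M)/(1-\rho^M)\le2.2M$. Since $1-\rho^2\le2/\tau$, we may take $\nu=5M/\tau$. ∎

Put $B=S+\lambda I$ and $A_n=B^{-1/2}H(y_n)$. Then $\sum_nA_nA_n^H\preceq I$. The next lemma bounds the product in the other order.

**Lemma 7.** *We have $\|\sum_nA_n^HA_n\|\le v:=C(M/J)\log(M\kappa)$.*

*Proof.* Let $F$ select the first $L$ coordinates. For a unit vector $x\in\mathbb C^J$, write $x(T)=\sum_jx_jT^j$. We must bound
$$\sum_n\|A_nx\|^2=\|B^{-1/2}Fx(T)Y\|_F^2 .$$
This is at most $\mathrm{tr}(B^{-1}S)\le M$, which settles the case $J<\log(M\kappa)$.

Otherwise put $\tau=\lfloor J/\log(M\kappa)\rfloor$ and $\rho=e^{-1/\tau}$. Reversing the array exchanges the shifts $j$ and $J-1-j$. At the cost of a constant factor, we may therefore assume $x_j=0$ for $j>J/2$.

Split $x$ into blocks of length $\tau$:
$$x(T)=\sum_{0\le s\tau\le J/2}T^{s\tau}f_s(\rho T),\qquad f_s(z)=\sum_{t<\tau}x_{s\tau+t}\rho^{-t}z^t .$$
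Then $\sum_s\|f_s\|^2\le e^2$. Let $Z^{(s)}_t$ be the matrices that Lemma 6 gives for $f_s$. We obtain
$$x(T)Y=\sum_{j\ge0}T^jYX_j,\qquad X_j=\sum_{s:\ s\tau\le\min(j,J/2)}\rho^{j-s\tau}Z^{(s)}_{j-s\tau}.$$
Put $\zeta_j^2=\sum_s\|Z^{(s)}_{j-s\tau}\|_F^2$, summed over the same $s$. Cauchy–Schwarz and Lemma 6 give
$$\|X_j\|_F^2\le2\rho^{2\max(0,\,j-J/2)}\zeta_j^2,\qquad \Sigma:=\sum_j\zeta_j^2\le CM/\tau .$$

The matrix $B^{-1/2}[FY,FTY,\dots,FT^{J-1}Y]$ is a contraction. The terms with $j<J$ therefore contribute at most $\sqrt{2\Sigma}$ to the Frobenius norm. The remaining terms contribute at most
$$\frac{\|Y\|}{\sqrt\lambda}\sum_{j\ge J}\|X_j\|_F\le\Big(\frac{2\kappa\rho^J\Sigma}{1-\rho^2}\Big)^{1/2}\le2\sqrt\Sigma,$$
because $\rho^J\le1/(M\kappa)$ and $(1-\rho^2)^{-1}\le2M$. Since $\tau\ge J/(2\log(M\kappa))$, the lemma follows. ∎

*Proof of (a).* The matrix $B^{-1/2}S_ZB^{-1/2}$ is the average of $p$ independent copies of
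$$Q=\Big(\sum_ng_nA_n\Big)\Big(\sum_ng_nA_n\Big)^H,$$
where the $g_n$ are independent $\mathcal{CN}(0,1)$ variables. Its mean is $B^{-1/2}SB^{-1/2}$.

We bound the moments by the argument of [19]. Wick's formula writes $\mathbb EQ^q$ as a sum of $q!$ terms, one for each pairing of the factors $A_n$ with the factors $A_n^H$. Give each pair its own tensor factor $\mathbb C^N$. Represent its left member by a block row and its right member by a block column over that factor. The term is then a product of these block operators, each tensored with identities.

A pair whose left member is $A_n$ contributes at most $\|\sum_nA_nA_n^H\|\le1$ to the norm. Any other pair contributes at most $v$, and $v\ge1$. The first factor is always of the former kind, so $\|\mathbb EQ^q\|\le q!\,v^{q-1}$. For $|t|\le1/(2v)$, it follows that
$$\mathbb Ee^{tQ}\preceq I+t\,\mathbb EQ+2t^2vI,\qquad\text{so}\qquad\log\mathbb Ee^{tQ}\preceq t\,\mathbb EQ+2t^2vI .$$

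For independent Hermitian matrices $X_i$, one has $\mathbb E\,\mathrm{tr}\exp\sum_iX_i\le\mathrm{tr}\exp\sum_i\log\mathbb Ee^{X_i}$ [20, Lemma 3.4]. Apply this to the $p$ copies of $tQ$ and the constant matrix $-tp\,\mathbb EQ$. Markov's inequality with $t=\pm\varepsilon/(4v)$ gives
$$\Pr\big\{\|B^{-1/2}(S_Z-S)B^{-1/2}\|>\varepsilon\big\}\le2Le^{-p\varepsilon^2/(8v)}\le\varrho. \qquad∎$$

*Proof of (b).* Let $Y$ be diagonal. Its squared entry at $2aJ+t$ is $7\cdot8^{g-t-1}$ for integers $a\ge0$ and $0\le t<g$, and its other entries are zero. Then $B=S+I$ is diagonal. Let
$$\mathcal R=\{2aJ+t:\ 0\le a<\lfloor L/(2J)\rfloor,\ 0\le t<g\}.$$
For $l=2aJ+t\in\mathcal R$, we have $B_{ll}=8^{g-t}$ and $B_{l+1,l+1}=B_{ll}/8$.

Separate the zero shift by writing $S_Z+I=FZZ^HF^H+B'$, where $B'\succeq0$. For $l\in\mathcal R$,
$$B'_{ll}\le(S_Z+I)_{l+1,l+1}\le B_{ll}/4 .$$
Consider the principal submatrix of $B^{-1/2}(S_Z+I)B^{-1/2}$ on $\mathcal R$. It is at least $\frac12I$. It is also the sum of a matrix of rank at most $p$ and a positive semidefinite matrix of trace at most $|\mathcal R|/4$. Taking the trace on the kernel of the first matrix gives $(|\mathcal R|-p)/2\le|\mathcal R|/4$. Hence $p\ge|\mathcal R|/2$. ∎

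### F. Proof of Theorem 5

Choose $p$ by Theorem 4(a), with accuracy $\frac12$ and failure probability $\varrho/3$. Put $\tilde B=S_Z+\lambda I$ and $\eta'=\eta\sqrt{\varrho/L}/C$. Forming $Z$ costs $O(MNp)$.

*The preconditioner.* Let $Z_l$ denote row $l$ of $Z$. For $l,l'\ge1$,
$$\tilde B_{l,l'}-\tilde B_{l-1,l'-1}=Z_{l+J-1}Z_{l'+J-1}^H-Z_{l-1}Z_{l'-1}^H .$$
So $\tilde B$ has displacement rank at most $2p+2$, and FFTs give its generators. The Morf–Bitmead–Anderson algorithm inverts a positive definite matrix given in this form in $O(p^2M\log^2M)$ operations [9, Ch. 5]. Each product with the inverse then costs $O(pM\log M)$. A product with $B$ costs $O(NM\log M)$.

*The projector.* The spectrum of $\tilde B^{-1}B$ lies in $[\frac23,2]$. Starting from zero, $k$ steps of $x\leftarrow x+\frac34\tilde B^{-1}(y-Bx)$ apply to $y$ a Hermitian matrix $Q_k$ with $\|\lambda Q_k-\lambda B^{-1}\|\le2^{-k}$.

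By (3), the eigenvalues of $2\lambda B^{-1}-I$ have moduli in $[\gamma/3,1]$, and its positive spectral projector is $P$. Take $k=O(\log(1/(\gamma\eta')))$. Then the eigenvalues of $2\lambda Q_k-I$ have moduli in $[\gamma/4,2]$. By the Davis–Kahan theorem, its positive spectral projector is within $\eta'/2$ of $P$.

An explicit polynomial of degree $O(\gamma^{-1}\log(1/(\gamma\eta')))$ approximates the sign function within $\eta'$ on $\gamma/4\le|x|\le2$ [11]. Applying it to $2\lambda Q_k-I$ gives a Hermitian $\tilde P$ with $\|\tilde P-P\|\le\eta'$.

*The spectrum.* Take a net of angles with spacing $\eta'/L$, and let $p'=O(\varepsilon^{-2}\log(2M/(\eta\varrho)))$. By chi-square concentration and a union bound, with probability at least $1-\varrho/3$ the map $G'^H/\sqrt{p'}$ preserves $\|Pa(\theta)\|$ within a factor $1\pm\varepsilon$ on the net.

By Markov's inequality, this map has norm at most $\sqrt{3L/\varrho}$ with probability at least $1-\varrho/3$. Replacing $P$ by $\tilde P$, or an angle by its nearest net point, changes $Pa(\theta)/\sqrt L$ by at most $\eta'$. The error bound follows for all $\theta$. Adding the setup cost to that of the $p'$ products with $\tilde P$ gives the stated cost. ∎

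### G. Proof of Theorem 6

The reduction follows the series-expansion idea of [21]. Let $A$ be the adjacency matrix of a graph with $n$ vertices and $\Delta$ triangles. Put $M=2n$, $t=n^{-4}$, $X_\pm=t(I\pm A)$, and
$$Y_\pm=[f_0,\dots,f_{M-1}]\begin{bmatrix}I\\X_\pm\end{bmatrix}.$$
These inputs take $O(n^2\log n)$ operations to form. The nonzero eigenvalues of $Y_\pm Y_\pm^H$ are at least one, so (3) holds with $\lambda=\gamma=\frac12$ and $\kappa=2M$.

In the beam basis, the upper left block of $P$ is $X_\pm^2(I+X_\pm^2)^{-1}$. Since $\|X_\pm\|\le tn$,
$$\sum_{k<n}r(2\pi k/M)^2=\mathrm{tr}X_\pm^2-\mathrm{tr}X_\pm^4+e_\pm,\qquad0\le e_\pm\le n(tn)^6\le t^4 .$$
The first trace is the same for both signs, while
$$\mathrm{tr}X_+^4-\mathrm{tr}X_-^4=8t^4\,\mathrm{tr}A^3=48t^4\Delta .$$
The errors of the two runs total at most $2nM^{-17}\le t^4$. Subtracting the two sums and rounding recovers $\Delta$. ∎
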